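# The Price of Dependence in Feature Importance: A log log d Law for Correlation Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled feature importance and its flow-based extension were designed to remove correlation distortion. We determine how much of it can be removed under squared-error loss. We measure distortion by the largest gap between the fraction of a predictor's variance that a group of features explains and the share of importance that the group receives. Consider $d$ features whose conditional maximal correlations are all at most $\rho$, and importance measures that are nonnegative and quadratic in the predictor. These measures include LOCO, conditional permutation importance, Shapley effects, and disentangled importance with any transport map for which it is finite. For large $d$ and $1/\log d\le\rho<1$, we prove that the worst-case distortion of the best such measure has order $\min\{1,\rho\log\log d\}$. Shapley effects attain this order. At every fixed $\rho>0$, however small, the unavoidable distortion therefore tends to its maximum as $d\to\infty$. If the quadratic requirement is dropped, the optimal distortion has order $\rho$ in every dimension $d\ge2$. This follows from a dimension-free Shearer-type inequality for dependent variables.

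## 1 Introduction

When features are correlated, an importance measure can give little credit to features that explain most of a prediction. Verdinelli & Wasserman (2024) call this *correlation distortion*. Disentangled Feature Importance (DFI; Du et al., 2025) addresses it by computing importance in independent latent coordinates, extending the $R^2$ decomposition of Genizi (1993). Flow-Disentangled Feature Importance (FDFI; Chen et al., 2026) learns those coordinates by flow matching, in order to cover general feature distributions. Its authors report that it resolves the distortion in experiments.

This program raises a question that does not depend on any particular map. Given the exact feature distribution and unlimited computation, how small can the distortion be made?

Some distortion is forced by redundancy. If $X_1$ and $X_2$ are standard Gaussians with correlation $\rho$, each explains a fraction $(1+\rho)/2$ of the variance of $X_1+X_2$. One of them must receive at most half of the credit. One might hope that a good disentangling map leaves only an error of this order.

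We show that this hope fails, and we find the correct order. The loss comes from a property that DFI and FDFI share with the methods they aim to replace: their scores are quadratic in the predictor.

### 1.1 Summary of contributions

All results concern population importance under squared-error loss. Dependence is measured by the largest conditional maximal correlation $\rho$ between groups of features (Assumption A1).

**An optimality theorem for Shapley effects.** Shapley effects give every group $S$ the fraction of variance that it explains, up to an error $3\rho\log_2\log_2(32|S|)$ (Theorem 3.1). No density or smoothness is required.

**A matching impossibility theorem.** For large $d$ and $1/\log d\le\rho<1$, we construct a law with a positive density on which every nonnegative quadratic measure has distortion at least $\tanh(\rho\log\log d/800)$ (Theorem 3.2). For fixed $\rho$ and growing $d$, every quadratic variance decomposition then gives almost all the credit for some predictor to features that the predictor does not use (Corollary 3.3).

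**A dimension-free bound outside the quadratic class.** For unrestricted measures and $d\ge 2$, the optimal distortion lies between $\rho/2$ and $10\rho$. For each $\rho<1$ it stays below one uniformly in $d$ (Theorem 3.4).

### 1.2 Related work

**Importance under dependence.** Owen (2014) showed that, for independent features, Shapley effects lie between the lower and upper Sobol' indices. Our distortion is the violation of this bracket over all groups. Dependence is known to break the bracket and to give credit to unused features (Song et al., 2016; Iooss & Prieur, 2019). This has motivated proportional allocation rules (Herin et al., 2024; Cho & Joseph, 2026). Delbianco & Tohmé (2026) study the core of a related explained-variance game, and Caraker et al. (2026) prove an impossibility result for feature rankings under collinearity. We know of no earlier minimax rate for distortion over general feature distributions.

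**Geometry of weak dependence.** The closest framework is that of Il Idrissi et al. (2023). They obtain a Hoeffding decomposition when a $2^d\times2^d$ matrix built from conditional maximal correlations is positive definite. We only bound the individual correlations. Peyre (2010) studies their tensorization. Caputo & Salez (2024) prove approximate Shearer inequalities for entropy under curvature assumptions. Our variance inequality has a weaker form and needs only a correlation bound.

**Borrowed techniques.** The upper bound uses Rademacher–Menshov bisection and the random-sign argument of Bradley (1992). The lower bound uses restricted isometries (Baraniuk et al., 2008), secret sharing through the inner-product extractor (Chor & Goldreich, 1988), and a trace bound familiar from quantum state discrimination. It also uses a dyadic analogue of the power weights in Helson & Szegő (1960). The recursion and square-root potential behind Theorem 3.4 come from polar coding (Arıkan & Telatar, 2009).

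## 2 Preliminaries

### 2.1 Quadratic feature importance measures

Let $X=(X_1,\dots,X_d)$ have law $P$, and let $H$ be the space of centered functions in $L_2(P)$. For $S\subseteq[d]$, let $H_S\subseteq H$ contain the functions of $X_S$, and write $E_Sf=\mathbb E[f\mid X_S]$. The fraction of the variance of $f\ne0$ that $S$ explains is
$$v_f(S)=\|E_Sf\|^2/\|f\|^2 .$$

An *importance measure* for $P$ is a map $\phi:H\to[0,\infty)^d$. It may depend on $P$ in any way. It is *quadratic* if each $\phi_j$ is a quadratic form. It is a *variance decomposition* if $\sum_j\phi_j(f)=\|f\|^2$. The following measures are quadratic.

- **LOCO and conditional permutation importance.** For the regression function $f$, both equal $\|f-E_{[d]\setminus j}f\|^2$ (Chen et al., 2026, Lemma 2.2).
- **DFI and FDFI.** Given a map to independent latent features $Z$, the scores are
$$\phi_{Z_j}(f)=\mathbb E[\mathbb V(f\mid Z_{-j})],\qquad \phi_{X_l}(f)=\sum_j\mathbb E\Big[\mathbb V(f\mid Z_{-j})\Big(\frac{\partial X_l}{\partial Z_j}\Big)^2\Big].\tag{1}$$
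They are quadratic for every map for which they are defined and finite.
- **Shapley effects.** Let $A$ be the set of predecessors of $j$ in a uniformly random ordering. Then $\phi^{\rm Sh}_j(f)=\mathbb E_A\|(E_{A\cup j}-E_A)f\|^2$. This measure is also a variance decomposition.

### 2.2 Correlation distortion

The share of a group is $\pi_S(f)=\sum_{j\in S}\phi_j(f)/\sum_j\phi_j(f)$, with $0/0=0$. Under independence, Shapley effects satisfy
$$v_f(S)\le\pi_S(f)\le1-v_f(S^c).$$
In words, a group gets at least what it explains alone and at most what is lost by removing it. When the shares sum to one, the right inequality is the left one applied to $S^c$. We therefore define
$$\operatorname{dis}(\phi,P)=\sup_{f\ne0}\ \max_{S\subseteq[d]}\ \{v_f(S)-\pi_S(f)\}\in[0,1].$$

**Assumption A1** (Dependence level $\rho$). *For all $S,T\subseteq[d]$, $\|E_SE_T-E_{S\cap T}\|\le\rho$.*

Equivalently, a function of $X_S$ and a function of $X_T$ have correlation at most $\rho$ once both are centered given $X_{S\cap T}$. The case $\rho=0$ is independence. For Gaussian vectors, maximal correlation equals the largest canonical correlation (Kolmogorov & Rozanov, 1960), so A1 bounds partial canonical correlations.

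Our objects of study are
$$D_{\rm quad}(d,\rho)=\sup_{P\text{ satisfying A1}}\ \inf_{\phi\text{ quadratic}}\operatorname{dis}(\phi,P)$$
and $D(d,\rho)$, defined in the same way with the infimum over all importance measures.

Distortion is tied to the credit given to unused features.

**Lemma 2.1.** *Let $\phi$ be a quadratic variance decomposition, and fix $S$ and $\theta\in[0,1]$. If $\pi_{S^c}(g)\le\theta^2$ for all nonzero $g\in H_S$, then $v_f(S)-\pi_S(f)\le\theta$ for all nonzero $f\in H$.*

## 3 The minimax distortion

### 3.1 Shapley effects

**Theorem 3.1** (Upper bound). *Assume A1, let $S\neq\emptyset$, and put $\theta=3\rho\log_2\log_2(32|S|)$. Shapley effects satisfy*
$$\pi_{S^c}(f)\le\theta^2\quad(0\ne f\in H_S),\qquad\quad \pi_S(f)\ge v_f(S)-\theta\quad(0\ne f\in H).$$

A random ordering reveals $S$ over about $\log|S|$ epochs, each of which halves the number of hidden features. The randomness of the order controls the loss within an epoch. Separating the epochs by bisection costs the second logarithm.

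### 3.2 A lower bound for all quadratic measures

**Theorem 3.2** (The log log d law). *There is an absolute constant $d_0$ with the following property. For $d\ge d_0$ and $1/\log d\le\rho<1$, there is a law $P$ on $[0,1]^d$ that has an almost everywhere positive density, satisfies A1, and has*
$$\operatorname{dis}(\phi,P)\ge\tanh\Big(\frac{\rho\log\log d}{800}\Big)$$
*for every quadratic importance measure $\phi$. Consequently, throughout this range and with absolute constants,*
$$D_{\rm quad}(d,\rho)\asymp\min\{1,\rho\log\log d\}.$$

**Corollary 3.3** (Unused features and disentanglement). *For the law in Theorem 3.2, put $\delta=4(\log d)^{-\rho/400}$.*

1. *For every quadratic variance decomposition, there are $S$ and a nonzero $f\in H_S$ with $\pi_S(f)\le\delta$.*
2. *Let $Z_1,\dots,Z_d$ be independent, and let $V$ be any linear isometry from $H$ into the centered square-integrable functions of $Z$. There are $S$ and a unit vector $f\in H_S$ with $\mathbb V(\mathbb E[Vf\mid Z_S])\le\delta$.*

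Every disentangling map induces such an isometry. Part 2 shows that the obstruction persists even if one may transform the function space itself.

The construction assigns predictors to overlapping groups of features and spreads each predictor over many interaction orders. A small correlation at each dyadic scale of orders compounds until the predictors are nearly linearly dependent. Any two groups see only a small part of this correlation, so A1 holds.

### 3.3 Beyond quadratic measures

**Theorem 3.4** (Dimension-free Shearer inequality). *Let $\rho<1$ and $\alpha=\log_2\frac{3+\rho}{2+2\rho}$. Assume A1, and let $\mathcal S$ be a random subset of $[d]$ with $\mathbb P(j\in\mathcal S)\le p$ for all $j$. Then, for every nonzero $f\in H$,*
$$\mathbb E\,v_f(\mathcal S)\le\min\{p+10\rho,\ 3p^\alpha\}.$$
*Moreover, for all $d\ge2$,*
$$\rho/2\le D(d,\rho)\le\min\{10\rho,\ 1-6^{-1/\alpha}\}.$$

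Thus, when $\rho$ is small, every single predictor has a nearly undistorted attribution. Theorem 3.2 says that these attributions cannot always be chosen quadratically.

## 4 Case study: FDFI with Gaussian features

Chen et al. (2026) anticipate difficulties with non-smooth predictors. A short calculation shows that rapid oscillation makes FDFI miss the optimal order even in fixed dimension.

Take $X\sim\mathcal N(0,\Sigma)$ with $\Sigma=(1-a)I+a\mathbf 1\mathbf 1^\top$ and $0<a<1$. For fixed $d$, A1 holds with $\rho\to0$ as $a\to0$. The flow-matching map is $X=CZ$ with $C=\Sigma^{1/2}$ (Mena et al., 2025, Proposition 1), and every entry of $C$ is positive.

Let $f_\lambda=\sqrt2\sin(\lambda X_1)$. As $\lambda\to\infty$,
$$\|f_\lambda\|\to1,\qquad |\mathbb E[f_\lambda\mid Z_{-j}]|\le\sqrt2\,e^{-\lambda^2C_{1j}^2/2}\to0 .$$
By (1), $\phi_{Z_j}\to1$ for all $j$, and $\phi_{X_l}\to\sum_jC_{lj}^2=1$ for all $l$. The share that FDFI gives to the only feature used tends to $1/d$, however weak the correlation is. By Theorem 3.1, Shapley effects give that feature at least $1-49\rho^2$.

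## 5 Conclusion

For large $d$ and $1/\log d\le\rho<1$, quadratic importance measures incur worst-case distortion of order $\min\{1,\rho\log\log d\}$. No choice of disentangling map improves on Shapley effects by more than a constant factor in this worst case.

The lower bound is structural. Its densities are irregular, its constants are small, and $d_0$ is enormous, so smoother classes of distributions may behave better. For $\rho<1/\log d$, our stated bounds differ by a factor of order $\log\log d$. The measure behind Theorem 3.4 solves a linear program with $2^d$ constraints. We do not know whether its guarantee can be achieved by a measure that is also stable in the predictor, uniformly in $d$.

# Appendix

**Organization.** Appendix A proves Lemma 2.1 and Theorem 3.1. Appendix B proves Theorem 3.2 and Corollary 3.3. Appendix C proves Theorem 3.4.

**Notation.** For nested subspaces, $H_1\ominus H_2$ is the orthogonal complement of $H_2$ in $H_1$. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. Logarithms without a subscript are natural.

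## A Distortion of Shapley effects

### A.1 Proof of Lemma 2.1

Write $\sum_{j\in S}\phi_j(f)=\langle f,Qf\rangle$ with $0\preceq Q\preceq I$. The map $Vf=(Q^{1/2}f,(I-Q)^{1/2}f)$ is an isometry into $H\oplus H$.

Let $\|f\|=1$, $\|E_Sf\|=\cos a>0$ and $\theta=\sin b$, with $a,b\in[0,\pi/2]$. The angle between $Vf$ and $VE_Sf$ is $a$. By hypothesis, the angle between $VE_Sf$ and $H\oplus0$ is at most $b$. If $a+b\le\pi/2$, the triangle inequality for angles gives
$$v_f(S)-\pi_S(f)\le\cos^2a-\cos^2(a+b)=\sin b\,\sin(2a+b)\le\theta .$$
Otherwise $v_f(S)\le\sin^2b\le\theta$. The case $E_Sf=0$ is trivial. ∎

### A.2 Two estimates

**Lemma A.1** (One step). *Assume A1 with $\rho\le1/3$. For $g\in H_{A\cup S}$,*
$$\sum_{j\notin A\cup S}\|(E_{A\cup j}-E_A)g\|^2\le2\rho^2\|g\|^2 .$$

*Proof.* Put $w_j=(E_{A\cup j}-E_A)g$ for $j\notin A\cup S$, and $w=\sum_jw_j$. Since $w\in H_{A\cup S^c}\ominus H_A$, A1 gives
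$$\sum_j\|w_j\|^2=\langle g-E_Ag,w\rangle\le\rho\|g\|\|w\|.$$
Split the indices into two sets, with partial sums $w_+$ and $w_-$. By A1 these sums have correlation at most $\rho$. Hence
$$\|w\|^2\le\tfrac{1+\rho}{1-\rho}\|w_+-w_-\|^2\le2\|w_+-w_-\|^2.$$
Averaging over a uniformly random split yields $\|w\|^2\le2\sum_j\|w_j\|^2$. Substituting this into the first display proves the claim. ∎

**Lemma A.2** (Bisection). *Assume A1. Let $\emptyset=B_0\subseteq\dots\subseteq B_n$ with $S\subseteq B_n$, and let $f\in H_S$ have norm one. There are $g_l\in H_{B_{l-1}\cup(S\cap B_l)}\ominus H_{B_{l-1}}$, $1\le l\le n$, such that*
$$\sum_l\|g_l\|^2\le1,\qquad\Big\|f-\sum_lg_l\Big\|\le\rho\lceil\log_2n\rceil .$$

*Proof.* Put $S_{ab}=B_a\cup(S\cap B_b)$. For $a<m<b$ we have $S_{ab}\cap B_m=S_{am}$ and $S_{ab}\cup B_m=S_{mb}$. Any $g\in H_{S_{ab}}\ominus H_{B_a}$ has the orthogonal decomposition
$$g=E_{S_{am}}g+(E_{B_m}-E_{S_{am}})g+(g-E_{B_m}g).$$
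The first term lies in $H_{S_{am}}\ominus H_{B_a}$, and the last lies in $H_{S_{mb}}\ominus H_{B_m}$. The middle term lies in $H_{B_b}\ominus H_{B_a}$ and has norm at most $\rho\|g\|$ by A1.

Start with $f$ on the interval $[0,n]$. In each round, bisect every interval of length greater than one and discard the middle terms. The retained squared norms always sum to at most one. The terms discarded in one round are mutually orthogonal, so their sum has norm at most $\rho$. There are $\lceil\log_2n\rceil$ rounds. ∎

### A.3 Proof of Theorem 3.1

We may assume $\theta\le1$, which implies $\rho\le1/3$. By Lemma 2.1 it suffices to prove the first inequality. Let $f\in H_S$ have norm one.

**Part 1: Epochs.** For a uniform permutation $\sigma$, put $A_t=\{\sigma_1,\dots,\sigma_t\}$ and $\Delta_t=E_{A_t}-E_{A_{t-1}}$. The $\Delta_t$ are mutually orthogonal projections. Let $t_k=d-\lfloor d/2^k\rfloor$ for $k\ge0$, and $t_{-1}=0$. Epoch $k$ consists of the steps $t_k<t\le t_{k+1}$.

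For $e\in\{0,1\}$, let $\mathsf Q_e$ be the sum of those $\Delta_t$ for which $\sigma_t\notin S$ and $t$ lies in an epoch of parity $e$. Then
$$\pi_{S^c}(f)=\mathbb E\|\mathsf Q_0f\|^2+\mathbb E\|\mathsf Q_1f\|^2 .$$

Fix $e$ and consider the chain $B_l=A_{t_{2l-e}}$, $l\ge0$. Let $n$ be the first index with $S\subseteq B_n$. Take the $g_l$ from Lemma A.2. They depend on $\sigma$ only through this chain.

**Part 2: Loss within an epoch.** Let $t$ lie in epoch $k=2l-2-e$. Then $\Delta_t$ annihilates every $g_{l'}$ with $l'\ne l$. Given the chain and $\sigma_1,\dots,\sigma_{t-1}$, the feature $\sigma_t$ is uniform on $B_l\setminus A_{t-1}$.

Write $m=\lfloor d/2^{k+1}\rfloor$. The set $B_l\setminus A_{t-1}$ has at least $t_{k+2}-t_{k+1}+1\ge m/2+1$ elements, while the epoch has at most $m+1$ steps. Since $g_l\in H_{A_{t-1}\cup S}$, Lemma A.1 gives
$$\mathbb E\Big\|\mathsf Q_e\sum_lg_l\Big\|^2\le2\cdot2\rho^2\,\mathbb E\sum_l\|g_l\|^2\le4\rho^2 .$$

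**Part 3: Number of epochs.** Let $k^*$ be the first $k$ with $S\subseteq A_{t_k}$. A union bound gives
$$\mathbb Ek^*\le\sum_{k\ge0}\min\{1,|S|2^{-k}\}\le\log_2|S|+2.$$
Also $2n\le k^*+2$, so $\lceil\log_2n\rceil\le\log_2(k^*+3)$. The function $(\log_2 x)^2$ is concave for $x\ge3$. Jensen's inequality therefore gives
$$(\mathbb E\lceil\log_2n\rceil^2)^{1/2}\le L:=\log_2\log_2(32|S|).$$

By the triangle inequality, $(\mathbb E\|\mathsf Q_ef\|^2)^{1/2}\le\rho(2+L)$. Since $L\ge2$, we conclude that $\pi_{S^c}(f)\le2\rho^2(2+L)^2\le9\rho^2L^2$. ∎

## B The lower bound

### B.1 Hiding a Gaussian vector in the features

The first lemma reduces the construction to linear algebra.

**Lemma B.1.** *Let $G=(G_\omega)_{\omega\in\Omega}$ be a finite, centered, nondegenerate Gaussian vector. Attach a nonempty set $U_\omega\subseteq[d]$ to each index. In the linear span of the $G_\omega$, let $\mathsf P_S$ be the orthogonal projection onto $\operatorname{span}\{G_\omega:U_\omega\subseteq S\}$. Suppose that $\rho>0$ and*
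$$\|\mathsf P_S\mathsf P_T-\mathsf P_{S\cap T}\|\le\rho\quad\text{for all }S,T.\tag{2}$$
*Then, on an extended probability space, there is a vector $X\in[0,1]^d$ that has an almost everywhere positive density, satisfies A1, and makes each $G_\omega$ a function of $X_{U_\omega}$.*

*Proof.* We use two facts besides the Gaussian one stated after A1. Any two nonatomic standard Borel probability spaces are isomorphic. Also, for independent pairs $(Y_i,Y_i')$, the maximal correlation between $(Y_i)_i$ and $(Y_i')_i$ is the largest of those of the pairs (Witsenhausen, 1975).

**Part 1: Encoding one number.** Choose $\ell$ with $1/(2^\ell-1)\le\rho$. On $\mathbb B=\mathbb F_2^\ell\times\mathbb F_2^\ell$, put $b(x,x')=x\cdot x'$. Under the uniform law, $|\mathbb E[(-1)^b\chi]|=2^{-\ell}$ for every character $\chi$. Hence $|\mathbb E[\chi\mid b]|\le1/(2^\ell-1)$ when $\chi\ne1$.

Give $\mathbb G=\mathbb B^{\mathbb N}$ its Haar measure. Applying $b$ to each coordinate produces a bit string with a nonatomic law. Composing with an isomorphism gives a standard normal variable $y:\mathbb G\to\mathbb R$. The conditional law $\nu_a$ given $y=a$ is a product of uniform laws on level sets of $b$. Therefore
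$$|\widehat\nu_a(\chi)|\le\rho\quad\text{for all }a\text{ and all characters }\chi\ne1.\tag{3}$$

**Part 2: The features.** Given $G$, and independently for each $\omega$, draw shares $(\xi_{\omega j})_{j\in U_\omega}$ in $\mathbb G$ as follows. Their sum has law $\nu_{G_\omega}$, and they are uniform given their sum. All the shares together determine $G_\omega$. Any proper subfamily consists of independent Haar variables, whatever the value of $G$.

Let $X_j$ consist of all shares with index $j$ and one extra independent uniform variable. If $G$ were standard normal, all shares would be independent Haar variables. Since $G$ is nondegenerate, the law of $X$ is equivalent to a product of nonatomic measures. Coordinatewise isomorphisms with $[0,1]$ give a positive density.

Write $G_S=(G_\omega:U_\omega\subseteq S)$. Then $X_S$ determines $G_S$, and $X_S$ is conditionally independent of $G$ given $G_S$.

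**Part 3: Verification of A1.** Put $R=S\cap T$, and take $f\in H_S\ominus H_R$ and $g\in H_T\ominus H_R$. Let $\bar f,\bar g$ be their conditional means given $(X_R,G)$.

The variable $\bar f$ is a function of $(X_R,G_S)$, and $\bar g$ is a function of $(X_R,G_T)$. Both are centered given $X_R$. The law of $G$ given $X_R$ is its Gaussian conditional law given $G_R$. By (2), the canonical correlations of $G_S$ and $G_T$ under that law are at most $\rho$. Thus
$$|\langle\bar f,\bar g\rangle|\le\rho\|\bar f\|\|\bar g\| .$$

Next condition on $(X_R,G)$. The families of shares remain independent across $\omega$. For a fixed $\omega$, compare its shares in $S\setminus R$ with its shares in $T\setminus R$. These two collections are independent unless both are nonempty and $U_\omega\subseteq S\cup T$.

In that remaining case, each collection is Haar distributed. A product of characters of these shares has mean zero unless every share carries the same character $\chi$, in which case the mean is $\pm\widehat\nu_{G_\omega}(\chi)$. By (3), Parseval's identity and Cauchy–Schwarz, the maximal correlation of the two collections is at most $\rho$. Tensorization now gives
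$$|\langle f-\bar f,g-\bar g\rangle|\le\rho\|f-\bar f\|\|g-\bar g\| .$$
Adding the two bounds and applying Cauchy–Schwarz yields $|\langle f,g\rangle|\le\rho\|f\|\|g\|$. ∎

### B.2 Three ingredients

Let $K=2^M$ be the largest power of two with $8^{K(K+3)}\le d$. Set
$$q=8^K,\qquad\zeta=2^{-K},\qquad\varepsilon=\rho/40,\qquad\mu=(1+\varepsilon)^M,\qquad r=\sqrt\mu .$$
Then $K\asymp\sqrt{\log d}$ and $\mu\le K$. For $d\ge d_0$ and $\rho\ge1/\log d$, we have
$$M\ge\tfrac12\log\log d,\qquad\zeta\le\varepsilon,\qquad3\zeta\le(\log d)^{-2}.\tag{4}$$

The first ingredient is a kernel with a large eigenvalue but little correlation across any cut.

**Lemma B.2.** *There is a positive semidefinite $K\times K$ matrix $h$ such that:*

1. *$h\mathbf 1=(\mu-1)\mathbf 1$;*
2. *every column of $h$ has norm at most $3\varepsilon$;*
3. *if $u$ is supported on $\{k\le k_0\}$ and $w$ on $\{k>k_0\}$, then*
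$$2|u^\top hw|\le12\varepsilon\,\{u^\top(I+h)u+w^\top(I+h)w\}.$$

*Proof.* Let $\mathsf A_m$ be the projection that averages over dyadic blocks of length $2^m$. With $\mu_m=(1+\varepsilon)^m$, define
$$h=\varepsilon\sum_{m=1}^M\mu_{m-1}\mathsf A_m,\qquad\text{so that}\qquad I+h=\sum_{m=1}^M\mu_{m-1}(\mathsf A_{m-1}-\mathsf A_m)+\mu_M\mathsf A_M .$$
Part 1 is immediate. The columns of $\mathsf A_m$ have norm $2^{-m/2}$. Summing the geometric series bounds the columns of $h$ by $\varepsilon/(\sqrt2-1-\varepsilon)\le3\varepsilon$.

For part 3, we may assume $1\le k_0<K$. Let $I_m$ be the block of length $2^m$ containing $k_0$, and put $a_m(u)=2^{-m/2}\sum_{k\in I_m}u_k$. No other block of that length meets both supports, so $u^\top\mathsf A_mw=a_m(u)a_m(w)$.

The number $c_m=\sqrt2a_{m-1}(u)-a_m(u)$ is the Haar coefficient of $u$ on $I_m$. The formula for $I+h$ therefore gives
$$\sum_{m=1}^M\mu_{m-1}c_m^2+\mu_Ma_M(u)^2\le u^\top(I+h)u .$$
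Put $\gamma_m=\sqrt{\mu_m}|a_m(u)|$ for $0\le m\le M$. Then $\gamma_{m-1}\le(\gamma_m+\sqrt{\mu_{m-1}}|c_m|)/\sqrt2$. Taking Euclidean norms,
$$|\gamma|\le|\gamma|/\sqrt2+\{u^\top(I+h)u\}^{1/2}.$$
Hence $\sum_m\mu_ma_m(u)^2\le12\,u^\top(I+h)u$, and likewise for $w$. The inequality $2|a_m(u)a_m(w)|\le a_m(u)^2+a_m(w)^2$ finishes the proof. ∎

The second ingredient is a family of overlapping groups. Identify $q^{K+3}\le d$ of the features with $\mathbb F=\mathbb F_q^{K+3}$. Let $\Lambda_1,\dots,\Lambda_N$ be its affine hyperplanes. Each point of $\mathbb F$ lies in exactly $N/q$ of them.

**Lemma B.3.** *Let $C\subseteq\mathbb F$ have density $c$, and put $c_i=|C\cap\Lambda_i|/|\Lambda_i|$. Then $c_i\le qc$ for all $i$. If $c\ge q^{-K}$, then $c_i<c/2$ for at most $N/(2q)$ indices.*

*Proof.* The first claim holds because $|\Lambda_i|=|\mathbb F|/q$. A uniform hyperplane contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. So $|C\cap\Lambda_i|$ has mean $|C|/q$ and variance at most $|C|/q$. Since $|C|\ge q^3$, Chebyshev's inequality bounds the exceptional fraction by $4q/|C|\le1/(2q)$. ∎

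The third ingredient is a projection that looks like a multiple of the identity on small sets. Put $n=\lceil N/(r+1)\rceil$ and $\beta=n/N$.

**Lemma B.4.** *For $d\ge d_0$, there is an orthogonal projection $\Pi$ on $\mathbb R^N$ whose principal submatrices satisfy*
$$(1-\zeta)\beta I\preceq\Pi_{JJ}\preceq(1+\zeta)\beta I\qquad\text{whenever }|J|\le N/q .$$

*Proof.* Take a uniformly random projection of rank $n$. For each unit vector $a$, Dasgupta & Gupta (2003, Lemma 2.2) gives
$$\mathbb P(|a^\top\Pi a-\beta|>\zeta\beta/2)\le2e^{-n\zeta^2/48}.$$
There are at most $(eq)^{N/q}$ sets $J$ of size $N/q$. The unit sphere of $\mathbb R^J$ has a $1/4$-net of size at most $9^{N/q}$, which controls the norm of a symmetric matrix within a factor of two. Since $n\ge N/(2K)$, the total failure probability is at most
$$2\exp\Big\{\frac Nq\Big(\log(9e\,8^K)-\frac{2^K}{96K}\Big)\Big\},$$
which is below one for large $K$. ∎

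### B.3 The construction

Let $\Omega$ be the disjoint union of the sets $\Omega_{ik}=\Lambda_i^{q^k}$ for $i\in[N]$ and $k\in[K]$. Thus $\omega\in\Omega_{ik}$ is a list of $q^k$ points of $\Lambda_i$. Let $U_\omega$ be the set of points in the list.

For $x\in\mathbb R^\Omega$, let $\bar x_{ik}$ be its mean on $\Omega_{ik}$ and let $\|x_{ik}\|_0^2$ be its mean square there. Put $\|x_i\|_0^2=\sum_k\|x_{ik}\|_0^2$ and $\|x\|_0^2=\sum_i\|x_i\|_0^2$. The $N\times K$ matrix of means satisfies $|\bar x|\le\|x\|_0$.

For matrices $u,w$ with rows $u_i,w_i$, define
$$B(u,w)=\sum_{i,i'}\Pi_{ii'}\,u_i^\top hw_{i'},\qquad\quad\|x\|^2=\|x\|_0^2+B(\bar x,\bar x).$$
This is a Hilbert norm because $\Pi\otimes h\succeq0$. Let $\mathbb 1_S$ denote multiplication by the indicator of $\{U_\omega\subseteq S\}$, and let $\mathcal H_S$ be its range.

**Proposition B.5.** *In the norm $\|\cdot\|$, the orthogonal projections onto the spaces $\mathcal H_S$ satisfy (2).*

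*Proof.* Fix $S,T$, which we may take to be subsets of $\mathbb F$. Put $R=S\cap T$ and $\mathcal W=\mathcal H_S+\mathcal H_T$. We compare the norm on $\mathcal W$ with one in which $\mathcal H_S$ and $\mathcal H_T$ are orthogonal modulo $\mathcal H_R$.

**Part 1: A partition of the indices.** Let $s,t$ be the densities of $\mathbb F\setminus S$ and $\mathbb F\setminus T$, and let $s_i,t_i$ be their densities within $\Lambda_i$. Assume $t\le s$ by symmetry. For uniform $\omega\in\Omega_{ik}$, we have $\mathbb P(U_\omega\subseteq T)=(1-t_i)^{q^k}$, and similarly for $S$.

Let $k_0$ be the largest $k\in\{0,\dots,K\}$ with $q^kt\le1$. If $k_0=K$, put $J=\emptyset$. Otherwise put $J=\{i:\min(s_i,t_i)<t/2\}$. In the latter case $s\ge t>q^{-K}$, so $|J|\le N/q$ by Lemma B.3.

Split the pairs $(i,k)$ into blocks. For $x\in\mathcal W$, define $y$ on each block as listed below. Let $p_{ik}$ be the fraction of $\Omega_{ik}$ on which $x\ne y$.

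- **The low block** contains all pairs with $k\le k_0$. Put $y=\mathbb 1_Tx$. Since $t_i\le qt$,
$$p_{ik}\le\min\{1,q^kt_i\}\le\min\{1,q^{k+1-k_0}\}.$$
These bounds sum over $k$ to at most $3$.
- **One row block for each $i\in J$** contains the pairs $(i,k)$ with $k>k_0$. If $t_i\le s_i$, put $y=\mathbb 1_Tx$. Then $x-y$ is supported where $U_\omega\subseteq S$ and $U_\omega\not\subseteq T$, so
$$p_{ik}\le\min\{q^kt_i,e^{-q^ks_i}\}\le\min\{q^kt_i,(q^kt_i)^{-1}\}.$$
These bounds also sum to at most $3$. If $s_i<t_i$, put $y=\mathbb 1_Sx$ and argue symmetrically.
- **The remaining block** contains the pairs with $i\notin J$ and $k>k_0$. Put $y=0$. Then $p_{ik}\le2e^{-q^kt/2}\le4q^{k_0+1-k}$, which sums over $k$ to at most $5$.

In every row, therefore, $\sum_kp_{ik}\le9$.

**Part 2: Comparison of norms.** Put $z=\bar x-\bar y$. Cauchy–Schwarz gives $|z_{ik}|\le\sqrt{p_{ik}}\|x_{ik}\|_0$, and then $\sum_k|z_{ik}|\le3\|x_i\|_0$. By Lemma B.2(2), $|hz_i|\le9\varepsilon\|x_i\|_0$. Since $\Pi$ is a contraction,
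$$|B(\bar x,\bar x)-B(\bar y,\bar y)|=|B(z,\bar x+\bar y)|\le18\varepsilon\|x\|_0^2.\tag{5}$$

Write $\bar y=u+w$, where $u$ is supported on the low block and $w$ on the row blocks. Write $\Pi=\sum_la_la_l^\top$ with orthonormal $a_l$. Apply Lemma B.2(3) to $u^\top a_l$ and $w^\top a_l$, and sum over $l$. This gives
$$2|B(u,w)|\le12\varepsilon\{\|x\|_0^2+B(u,u)+B(w,w)\}.\tag{6}$$

Only rows in $J$ contribute to $w$. With $B_0(w)=\beta\sum_{i\in J}w_i^\top hw_i$, Lemma B.4 gives
$$|B(w,w)-B_0(w)|\le\zeta B_0(w).\tag{7}$$

Define a Hilbert norm on $\mathcal W$ by $\|x\|_*^2=\|x\|_0^2+B(u,u)+B_0(w)$. Adding (5)–(7) and using $\zeta\le\varepsilon\le1/40$, we obtain
$$\big|\,\|x\|^2-\|x\|_*^2\,\big|\le40\varepsilon\|x\|_*^2=\rho\|x\|_*^2\qquad(x\in\mathcal W).\tag{8}$$

**Part 3: Angles.** The blocks are mutually $*$-orthogonal, and $\mathcal H_S,\mathcal H_T,\mathcal H_R$ split along them. On each block, $\|x\|_*^2-\|x\|_0^2$ depends only on $\mathbb 1_Tx$ or only on $\mathbb 1_Sx$.

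Consider a block of the first kind; the second is symmetric. On this block, $\mathbb 1_T$ is the $*$-orthogonal projection onto $\mathcal H_T$, and it maps $\mathcal H_S$ into $\mathcal H_R$. If $x\in\mathcal H_S$ is $*$-orthogonal to $\mathcal H_R$, then $\|\mathbb 1_Tx\|_*^2=\langle x,\mathbb 1_Tx\rangle_*=0$. Hence $x$ is $*$-orthogonal to $\mathcal H_T$. Summing over blocks, the images of $\mathcal H_S$ and $\mathcal H_T$ in $\mathcal W/\mathcal H_R$ are $*$-orthogonal.

The comparison (8) passes to quotient norms. Take $x,x'$ in these two images, of unit length for the quotient of $\|\cdot\|$, and let $c$ be their inner product. Since $\|x+x'\|_*=\|x-x'\|_*$,
$$(1-\rho)(2+2c)=(1-\rho)\|x+x'\|^2\le(1+\rho)\|x-x'\|^2=(1+\rho)(2-2c).$$
Thus $c\le\rho$. This proves $\|(\mathsf P_S-\mathsf P_R)(\mathsf P_T-\mathsf P_R)\|\le\rho$, which is (2). ∎

### B.4 Proof of Theorem 3.2

Let $G$ be the centered Gaussian vector whose covariance is the Gram matrix of the standard basis of $(\mathbb R^\Omega,\|\cdot\|)$. By Proposition B.5 and Lemma B.1, we obtain a law $P$ with a positive density that satisfies A1. The map $x\mapsto\sum_\omega x_\omega G_\omega$ embeds $\mathbb R^\Omega$ isometrically in $H$ and sends $\mathcal H_S$ into $H_S$.

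**Part 1: What each group explains.** For $a\in\mathbb R^N$, let $F(a)$ be the element equal to $a_i/\sqrt K$ on every $\Omega_{ik}$. By Lemma B.2(1),
$$\langle F(a),F(a')\rangle=a^\top\{I+(\mu-1)\Pi\}a'.$$
Put $f_i=F(e_i)\in H_{\Lambda_i}$ and $g_i=F(\Pi e_i)$. Then $\langle f_i,g_i\rangle=\|g_i\|^2=\mu\Pi_{ii}$, so
$$v_{g_i}(\Lambda_i)\ge\frac{\langle f_i,g_i\rangle^2}{\|f_i\|^2\|g_i\|^2}=\frac{\mu\Pi_{ii}}{1+(\mu-1)\Pi_{ii}} .$$
The right side is increasing and concave in $\Pi_{ii}$, and it vanishes at zero. Since $\Pi_{ii}\ge(1-\zeta)/(r+1)$,
$$v_{g_i}(\Lambda_i)\ge\frac r{r+1}-\zeta\qquad\text{for every }i.\tag{9}$$

**Part 2: What some group receives.** Let $\phi$ be quadratic. Write $\phi_j(F(\Pi a))=a^\top Q_ja$, where $Q_j=\Pi Q_j\Pi\succeq0$. Then $\phi_j(g_i)=(Q_j)_{ii}$.

Let $D_j$ be the coordinate projection onto $\{i:j\in\Lambda_i\}$, a set of size at most $N/q$. By Lemma B.4, $\|\Pi D_j\Pi\|=\|D_j\Pi D_j\|\le(1+\zeta)\beta$. Hence
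$$\sum_i\sum_{j\in\Lambda_i}\phi_j(g_i)=\sum_j\operatorname{tr}(Q_j\Pi D_j\Pi)\le(1+\zeta)\beta\sum_i\sum_j\phi_j(g_i).$$
Using $1/N\le\zeta$, it follows that some $i$ satisfies
$$\pi_{\Lambda_i}(g_i)\le(1+\zeta)\beta\le\frac1{r+1}+2\zeta.\tag{10}$$

**Part 3: The gap.** For this $i$, (9) and (10) give
$$v_{g_i}(\Lambda_i)-\pi_{\Lambda_i}(g_i)\ge\frac{r-1}{r+1}-3\zeta=\tanh\Big(\frac{\log\mu}4\Big)-3\zeta .$$
Put $\tau=\rho\log\log d/800$. By (4) and $\log(1+\varepsilon)\ge\rho/50$, we have $\frac14\log\mu\ge2\tau$. For $d\ge d_0$ and $1/\log d\le\rho<1$,
$$\tanh2\tau-\tanh\tau\ge\tau e^{-4\tau}\ge(\log d)^{-2}\ge3\zeta .$$
The gap is therefore at least $\tanh\tau$. Theorem 3.1 supplies the matching upper bound. ∎

### B.5 Proof of Corollary 3.3

For part 1, take the group $S=\Lambda_i$ just found. Lemma 2.1 implies $\sup_{0\ne f\in H_S}\pi_{S^c}(f)\ge\tanh^2\tau$. Since $1-\tanh^2\tau<4e^{-2\tau}=\delta$, some $f\in H_S$ has $\pi_S(f)\le\delta$.

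For part 2, let $\phi_j(f)$ be the Shapley effect of $Z_j$ for $Vf$. This is a quadratic variance decomposition on $H$. Theorem 3.1 with $\rho=0$ gives $\mathbb V(\mathbb E[Vf\mid Z_S])\le\pi_S(f)$ for unit $f$. Now apply part 1. ∎

## C Proof of Theorem 3.4

Fix $f$ and write $v=v_f$.

**Part 1: A recursion.** Put $R=S\cap T$. The projections $E_S-E_R$ and $E_T-E_R$ have ranges inside that of $E_{S\cup T}-E_R$. Their product has norm at most $\rho$, so their sum has norm at most $1+\rho$. Evaluating at $f$ and rearranging,
$$v(S)+v(T)\le(1+\rho)\,v(S\cup T)+(1-\rho)\,v(S\cap T).$$

Let $W(p)$ be the supremum of $\mathbb Ev(\mathcal S)$ over random sets whose inclusion probabilities are at most $p$. Then $W(p)\le\min\{1,dp\}$. Apply the last display to two independent copies of $\mathcal S$. With $a=(1+\rho)/2$, this gives
$$W(p)\le a\,W(2p-p^2)+(1-a)\,W(p^2).\tag{11}$$

**Part 2: The bound $p+10\rho$.** We may assume $\rho\le1/10$. Put $\psi(p)=\sqrt{p(1-p)}$. By Cauchy–Schwarz,
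$$\psi(p^2)+\psi(2p-p^2)=\psi(p)\Big\{\sqrt{p(1+p)}+\sqrt{(1-p)(2-p)}\Big\}\le\sqrt3\,\psi(p).$$
The number $c=\sup_{0<p<1}(W(p)-p)_+/\psi(p)$ is finite because $W(p)\le\min\{1,dp\}$. By (11),
$$W(p)-p\le\rho\,p(1-p)+\sqrt3\,a\,c\,\psi(p).$$
Thus $c\le\rho/2+0.96\,c$, so $c\le12.5\rho$. Since $\psi\le1/2$, we get $W(p)\le p+10\rho$.

**Part 3: The bound $3p^\alpha$.** We have $0<\alpha<1$ and $a2^\alpha=(1+a)/2$. The number $b=\sup_{0<p\le1}W(p)/p^\alpha$ is finite. If $p^\alpha\le1/3$, then (11) gives
$$\frac{W(p)}{p^\alpha}\le b\Big\{\frac{1+a}2+\frac{1-a}3\Big\}=b\Big\{1-\frac{1-a}6\Big\}.$$
For every other $p$, the ratio is at most $3$. Since $a<1$, it follows that $b\le3$.

**Part 4: Distortion.** By von Neumann's minimax theorem, with $\pi$ ranging over probability vectors on $[d]$ and $\mathcal S$ over random subsets,
$$\min_\pi\max_S\Big\{v(S)-\sum_{j\in S}\pi_j\Big\}=\max_{\mathcal S}\Big\{\mathbb Ev(\mathcal S)-\max_j\mathbb P(j\in\mathcal S)\Big\}\le\sup_p\{W(p)-p\}.$$
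Part 2 bounds the right side by $10\rho$. By Part 3, $W(p)\le1/2$ when $p\le6^{-1/\alpha}$, so the right side is also at most $1-6^{-1/\alpha}$. Choosing a minimizing $\pi$ for each $f$ defines an importance measure with the claimed distortion.

For the lower bound, let $X_1,X_2$ be jointly Gaussian with unit variances and correlation $\rho$, and let the other features be independent standard Gaussians. Then A1 holds. For $f=X_1+X_2$ we have $v(\{1\})=v(\{2\})=(1+\rho)/2$. One of these two features receives a share of at most $1/2$, so $D(d,\rho)\ge\rho/2$. ∎
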